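\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\pair}[2]{\lfloor #1,#2\rfloor}
\newcommand{\menge}[2]{\big\{#1 \mid #2\big\}}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\ic}{{}^{ic}}
\newcommand{\To}{\rightrightarrows}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{{\sffamily A short proof of Yao's answer to a problem of Z\u{a}linescu}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ and $B$ be maximal monotone operators on a real reflexive Banach space.
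Yao proved that $\gra A-\gra(-B)$, its convex hull, and the corresponding
difference of the domains of any two representatives have the same intrinsic
core, taken to be empty when the affine hull is not closed. We give a short
proof that uses only the Hahn--Banach theorem, Baire's theorem and weak
compactness.
\end{abstract}

\section{Introduction}

In what follows, $X$ is a real reflexive Banach space and $Z:=X\times X^*$.
For $u=(x,x^*)$ and $v=(y,y^*)$ in $Z$ we write, as in \cite{Si},
\[
\pair{u}{v}:=\scal{x}{y^*}+\scal{y}{x^*},\qquad q(u):=\scal{x}{x^*},
\]
so that $q(u+v)=q(u)+\pair{u}{v}+q(v)$. The space $Z$ is reflexive, and its
continuous linear functionals are the maps $\pair{z}{\cdot}$ with $z\in Z$.

An operator $A\colon X\To X^*$ with graph $\gra A\subseteq Z$ is
\emph{monotone} if $q(u-v)\geq0$ for all $u,v\in\gra A$. It is
\emph{maximal monotone} if, in addition, no point can be added to its graph
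without destroying monotonicity. Its \emph{Fitzpatrick function} \cite{Fitz} is
\[
F_A(u):=\sup_{g\in\gra A}\big(\pair{u}{g}-q(g)\big).
\]
We say that $F\colon Z\to\RX$ is a \emph{representative} of $A$ if $F$ is
convex, $F\geq q$ on $Z$, and $F=q$ on $\gra A$. The definition in \cite{Yao}
imposes further conditions, which we shall not need. We put
$\widehat F(x,x^*):=F(x,-x^*)$.

The closure, convex hull and affine hull of $T\subseteq Z$ are denoted by
$\overline T$, $\conv T$ and $\aff T$. A point $c\in T$ belongs to the
\emph{intrinsic core} of $T$ if, for each $y$ in the subspace
$\aff(T-T)=\aff T-c$, we have $c+\lambda y\in T$ for all sufficiently small
$\lambda\geq0$. The set $\ic T$ is the intrinsic core when $\aff T$ is closed,
and is empty otherwise.

For maximal monotone $A$ and $B$, Z\u{a}linescu \cite{Zali} asked whether
\begin{equation}\label{e:question}
\ic\big[\conv(\gra A-\gra(-B))\big]\neq\varnothing
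\quad\Rightarrow\quad
\ic\big[\dom F_A-\dom\widehat{F_B}\big]\neq\varnothing.
\end{equation}
Yao \cite[Theorems~2.7 and~2.8]{Yao} showed that both sets equal
$\ic[\gra A-\gra(-B)]$, and that $F_A,F_B$ may be replaced by arbitrary
representatives. His proof, the only one we know of, first compares closed
affine hulls: it shows that a separating vector $a$ satisfies $q(a)=0$, and
applies a lemma of Simons \cite[Lemma~20.4(b)]{Si} to each operator. It then
invokes \cite[Lemma~2 and Theorem~3]{Zali}.

We instead shift the arguments of $F_A$ and $\widehat{F_B}$ by the same vector
$a$. The terms $q(a)$ cancel whatever their value, and a single chain of
inequalities settles \eqref{e:question}. For the reverse inclusion, we find a
common point of two graphs as a linear minorant of a sublinear function.
Theorem~\ref{t:main} combines the two steps and gives Yao's result in full.
Neither Simons' lemma nor Fenchel conjugates are used, and the facts due to
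Fitzpatrick and Z\u{a}linescu that we need are proved below.

\section{Main result}

Fix maximal monotone operators $A,B\colon X\To X^*$, and set
\[
G:=\gra A,\qquad H:=\gra(-B),\qquad S:=G-H,\qquad
D:=\dom F_A-\dom\widehat{F_B}.
\]
We work with one function on $Z\times Z$, namely
\begin{equation}\label{e:Phi}
\Phi(u,v):=F_A(u)+\widehat{F_B}(v)
=\sup_{g\in G,\;h\in H}\big(\pair{u}{g}-\pair{v}{h}-q(g)+q(h)\big).
\end{equation}
As a supremum of continuous affine functions, $\Phi$ is convex and weakly lower
semicontinuous. In particular, $D=\menge{u-v}{(u,v)\in\dom\Phi}$ is convex.

\begin{fact}[Fitzpatrick]\label{f:Fitz}
\emph{(See \cite[Corollary~3.9 and Theorem~3.10]{Fitz}.)}
For all $u,v\in Z$,
\begin{equation}\label{e:basic}
\Phi(u,v)\geq q(u)-q(v),\quad
\text{with equality if and only if $(u,v)\in G\times H$.}
\end{equation}
In particular, $S\subseteq D$. If $F_1,F_2$ are representatives of $A,B$, then
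$S\subseteq\dom F_1-\dom\widehat{F_2}\subseteq D$.
\end{fact}

\begin{proof}
By \eqref{e:Phi},
\[
\Phi(u,v)-q(u)+q(v)=\sup_{g\in G}\big(-q(u-g)\big)+\sup_{h\in H}q(v-h).
\]
The first supremum is zero for $u\in G$ by monotonicity, and positive for
$u\notin G$ by maximality. The second behaves in the same way with respect to
$H$, since $(x,x^*)\mapsto(x,-x^*)$ maps $\gra B$ onto $H$ and reverses the
sign of $q$. This proves \eqref{e:basic}.

For $u\in\dom F_1$, $g\in G$ and $0<t<1$, we have
\[
q(g)+t\pair{g}{u-g}+t^2q(u-g)\leq F_1\big(g+t(u-g)\big)\leq(1-t)q(g)+tF_1(u).
\]
Subtracting $q(g)$, dividing by $t$ and letting $t\downarrow0$ gives
$\pair{u}{g}-q(g)\leq F_1(u)$. Thus $G\subseteq\dom F_1\subseteq\dom F_A$.
Likewise $H\subseteq\dom\widehat{F_2}\subseteq\dom\widehat{F_B}$.
\end{proof}

The next proof tests maximality far out along a ray. Borwein and Yao
\cite[Theorem~3.6]{BY} use this device for the domain of a single operator, in
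directions $(0,y^*)$, on which $q$ vanishes. With two operators, every
direction is available.

\begin{theorem}\label{t:hull}
We have $D\subseteq\overline{\conv S}$. Consequently, $\ic T\subseteq\ic D$
whenever $S\subseteq T\subseteq D$.
\end{theorem}

\begin{proof}
Let $(u,v)\in\dom\Phi$, $a\in Z$ and $t>0$. By \eqref{e:basic} and
\eqref{e:Phi},
\begin{align*}
q(u)-q(v)+t\pair{a}{u-v}&=q(u+ta)-q(v+ta)\\
&\leq\Phi(u+ta,v+ta)\leq\Phi(u,v)+t\sup_{s\in S}\pair{a}{s}.
\end{align*}
Dividing by $t$ and letting $t\to+\infty$ gives
$\pair{a}{u-v}\leq\sup_{s\in S}\pair{a}{s}$. Since $a$ is arbitrary,
$u-v\in\overline{\conv S}$ by the separation theorem.

Now let $S\subseteq T\subseteq D$ and $\ic T\neq\varnothing$. Then $\aff T$ is
closed, so it contains $\overline{\conv S}$ and hence $D$. Thus
$\aff T=\aff D$, and $T\subseteq D$ gives $\ic T\subseteq\ic D$.
\end{proof}

\begin{remark}
The choice $T=\conv S$ already proves \eqref{e:question}.
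\end{remark}

For equality of the cores we need one inclusion from \cite{Zali}. The
ingredients of the direct proof below are known. Simons and Z\u{a}linescu
\cite{SZ} used convex duality for the Fitzpatrick function to make two graphs
meet; see also \cite{Bor}. Eckstein and Svaiter \cite{ES} used the linear
inequalities \eqref{e:linear} in their splitting methods. The category argument
is the customary one for duality theorems of Attouch--Brezis type \cite{AB}.

\begin{fact}[Z\u{a}linescu]\label{f:Zali}
\emph{(See \cite[Lemma~2 and Theorem~3]{Zali}.)}
We have $\ic D\subseteq S$.
\end{fact}

\begin{proof}
Let $c\in\ic D$. Replacing $G$ by $G-c$ preserves maximal monotonicity and
turns $\Phi(u,v)$ into $\Phi(u+c,v)-\pair{u}{c}-q(c)$, so it translates both
$S$ and $D$ by $-c$. We may therefore assume that $c=0$. Then $Y:=\aff D$ is a
closed subspace and $Y=\bigcup_{m=1}^\infty mD$.

For $y\in Y$, put
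\[
p(y):=\inf\menge{t\Phi(u,v)}{t>0,\ u,v\in Z,\ t(u-v)=y}<+\infty.
\]
The function $p$ is positively homogeneous, and it is subadditive because
$\Phi$ is convex. Since $\Phi(u,u)\geq0$ by \eqref{e:basic}, we have
$0\leq p(0)\leq p(y)+p(-y)$, so $p$ is real-valued. The Hahn--Banach theorem
gives a linear functional $\ell\leq p$ on $Y$. In particular,
\begin{equation}\label{e:ell}
\ell(u-v)\leq\Phi(u,v)\qquad\text{for all }(u,v)\in\dom\Phi.
\end{equation}

To see that $\ell$ is continuous, consider the sets
\[
K_n:=\menge{u-v}{\|u\|\leq n,\ \|v\|\leq n,\ \Phi(u,v)\leq n},
\qquad n=1,2,\dots
\]
By reflexivity they are weakly compact, hence closed, and their union is $D$.
By Baire's theorem, some $mK_n$ has nonempty interior in $Y$. On this set
$\ell\leq mn$ by \eqref{e:ell}, so $\ell$ is continuous.

Extend $\ell$ to a functional $\pair{z}{\cdot}$ with $z\in Z$. By \eqref{e:ell}
and \eqref{e:basic},
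\begin{equation}\label{e:linear}
\pair{z}{g-h}\leq q(g)-q(h)\qquad\text{for all }g\in G,\ h\in H.
\end{equation}
By \eqref{e:Phi}, this says that $\Phi(z,z)\leq0$. So equality holds in
\eqref{e:basic} at $(z,z)$. Hence $z\in G\cap H$, and $0\in S$.
\end{proof}

We can now prove Yao's theorem.

\begin{theorem}\label{t:main}
Let $X$ be a real reflexive Banach space, let $A,B\colon X\To X^*$ be maximal
monotone, and let $F_1,F_2$ be representatives of $A,B$, respectively. Then
\begin{align*}
\ic\big[\gra A-\gra(-B)\big]&=\ic\big[\conv(\gra A-\gra(-B))\big]\\
&=\ic\big[\dom F_1-\dom\widehat{F_2}\big]
=\ic\big[\dom F_A-\dom\widehat{F_B}\big].
\end{align*}
Indeed, $\ic T=\ic D$ for every set $T$ with $S\subseteq T\subseteq D$.
\end{theorem}

\begin{proof}
By Fact~\ref{f:Fitz} and the convexity of $D$, the four sets in brackets lie
between $S$ and $D$. So it suffices to prove the last assertion, and
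Theorem~\ref{t:hull} gives $\ic T\subseteq\ic D$.

Conversely, let $c\in\ic D$ and $Y:=\aff D-c$. If $d\in D$, $0<t\leq1$ and
$y\in Y$, then $t(c+\lambda y)+(1-t)d\in D$ for all small $\lambda\geq0$. Thus
$tc+(1-t)d\in\ic D$, and Fact~\ref{f:Zali} yields
\begin{equation}\label{e:segment}
tc+(1-t)d\in S\qquad\text{for all }d\in D,\ 0<t\leq1.
\end{equation}
Given $y\in Y$, choose $\delta>0$ with $d:=c+\delta y\in D$. By
\eqref{e:segment}, $c+\lambda y\in S\subseteq T$ for $0\leq\lambda<\delta$.
Hence $\aff T=c+Y=\aff D$, which is closed, and $c\in\ic T$.
\end{proof}

We also recover \cite[Corollary~2.9]{Yao}, whose first equality turns out to
need no assumption on the core.

\begin{corollary}
Under the assumptions of Theorem~\ref{t:main},
\[
\overline{\dom F_1-\dom\widehat{F_2}}=\overline{\conv(\gra A-\gra(-B))}.
\]
If $\ic[\conv(\gra A-\gra(-B))]\neq\varnothing$, then both sets equal
$\overline{\gra A-\gra(-B)}$.
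\end{corollary}

\begin{proof}
By Fact~\ref{f:Fitz} and Theorem~\ref{t:hull}, the convex set
$\dom F_1-\dom\widehat{F_2}$ lies between $S$ and $\overline{\conv S}$. This
gives the equality. Under the additional assumption, $\ic D\neq\varnothing$,
and letting $t\downarrow0$ in \eqref{e:segment} gives $D\subseteq\overline S$.
\end{proof}

\end{document}
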